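\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\emb}{\trianglelefteq}
\newcommand{\EV}{\sqsupseteq_{EV}}
\newcommand{\WV}{\sqsupseteq_{WV}}
\newcommand{\anc}{\prec_{ANC}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{\Large\bf Characterizing Infinite Generalized SLDNF-Derivations:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, Yuan and You (2000) stated that a generalized SLDNF-derivation is
infinite exactly when it contains an infinite ancestor chain of expanded
variants, of constant or increasing size, with a fixed set of clauses applied
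between consecutive members. We show the following.
(1) The statement is false, even for a positive program with one clause.
(2) It is true whenever the selected subgoals have a bounded number of
repeated variables, provided that the growth of terms in an expanded variant
may be iterated.
(3) It is true for all general logic programs if, in addition, variable names
are ignored whenever the number of repeated variables increases.
One argument of about a page gives (2) and (3). It quotes only K\"onig's lemma
and Ramsey's theorem for pairs.
\end{abstract}

\section{Introduction}

A logic program fails to terminate on a query when the query has an infinite
derivation. A tool that watches the evaluation therefore needs a pattern that
every infinite derivation must eventually display.

Shen, Yuan and You \cite{SYY00} proposed such a pattern for programs with
negation. Their main result, Theorem 3.4, asserts that every infinite
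derivation contains an infinite sequence of selected subgoals with three
properties.
\begin{enumerate}
\item Each is a descendant and an {\em expanded variant} of the one before,
that is, a renamed copy in which some terms may have grown.
\item Their sizes are constant or strictly increasing.
\item The same set of clauses is applied between any two consecutive ones.
\end{enumerate}
Their argument is a long case analysis of how lists evolve under deletion,
addition and shuffling. The simplest later treatment known to us is that of
Shen, You, Yuan, Shen and Yang \cite{SYYSY03}. It proves a different statement:
atoms are flattened to strings, all variables are identified, and properties 2
and 3 are dropped. Its combinatorial core, Higman's lemma, is quoted.

The theorem of \cite{SYY00} cannot be proved as printed, because it is false.
The shared variables of a subgoal can trace a cycle that gets longer at every
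step, and no renaming places a short cycle inside a longer one. We show that,
once growth may be iterated, an ever increasing number of repeated variables
is the only obstruction. Admitting this one extra case in property 1 gives a
theorem for all general logic programs, with properties 2 and 3 unchanged. It
implies the characterization in \cite{SYYSY03}.

The proof has three short steps. K\"onig's lemma gives an infinite ancestor
chain. One application of Ramsey's theorem gives properties 2 and 3, and
reduces property 1 to finding a single related pair. A minimal counterexample
argument, given in full, finds that pair. These techniques are classical and
are credited in Section 5. Our contribution is the counterexample, the
corrected statement, and its short derivation from them.

Section 2 recalls the derivations under study. Section 3 contains the
counterexample, the corrected theorem and its proof. Section 4 repairs the
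termination test of \cite{SYY00}. Section 5 discusses earlier work, and
Section 6 concludes.

\subsection{Preliminary}

Our terminology follows \cite{Lloyd87}. A {\em general logic program} consists
of finitely many clauses, whose bodies may contain negative literals. Every
symbol has a fixed arity, and lists are terms built from $[\,]$ and the binary
symbol $[\cdot|\cdot]$. For an atom or term $A$, we write $A[k]$ for its
$k$-th argument and $|A|$ for its {\em size}, the number of occurrences of
function symbols, constants and variables in it.

As in \cite[Definition 1.1]{SYY00}, a {\em renaming} replaces distinct
variables by distinct variables, and {\em variants} are atoms that differ by a
renaming. A variable is {\em repeated} in $A$ if it occurs there at least
twice. We write $r(A)$ for the number of repeated variables of $A$.

Two general facts are used without proof.

\medskip\noindent{\bf K\"onig's lemma} \cite{Konig27}. An infinite rooted tree
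in which every node has finitely many children has an infinite branch.

\medskip\noindent{\bf Ramsey's theorem} \cite{Ramsey30}. If the pairs $i<j$
from an infinite set of natural numbers are colored with finitely many colors,
then all pairs from some infinite subset have the same color.

\section{Generalized SLDNF-Derivations}

Fix a general logic program $P$ and a top goal $G_0$ consisting of one atom.
The {\em generalized SLDNF-tree} of \cite{SYY00} joins the tree for $G_0$ to
the subsidiary trees built for ground negative subgoals, each of which is cut
off at its first success. The left-most subgoal is always selected, and
floundering is not considered. The tree is finitely branching. Apart from a
final step to a failure leaf, its paths from the root have the following form.

\begin{definition}\label{der}
{\em
A {\em generalized SLDNF-derivation} is a finite or infinite sequence of nodes
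labeled by goals,
\[ N_0:G_0\Rightarrow N_1:G_1\Rightarrow N_2:G_2\Rightarrow\cdots, \]
in which every subgoal carries an {\em ancestor list} of nodes. The list is
empty for the atom of $G_0$. If $G_i$ is $\leftarrow L_i,M_1,\ldots,M_m$, then
$L_i$ is its {\em selected subgoal}, and $G_{i+1}$ arises in one of three ways.
\begin{enumerate}
\item $L_i$ is an atom that unifies, with mgu $\theta$, with the head of a
clause $B\leftarrow B_1,\ldots,B_n$ of $P$, renamed apart. Then $G_{i+1}$ is
$\leftarrow(B_1,\ldots,B_n,M_1,\ldots,M_m)\theta$. The list of each
$B_k\theta$ is that of $L_i$ together with $N_i$, and the other subgoals keep
their lists.
\item $L_i=\neg A$ is ground, and $G_{i+1}$ is $\leftarrow A$, the root of a
subsidiary tree. The atom $A$ takes over the list of $L_i$.
\item $L_i=\neg A$ is ground, $A$ finitely fails, and $G_{i+1}$ is
$\leftarrow M_1,\ldots,M_m$, with lists unchanged.
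\end{enumerate}
We write $L_i\anc L_j$ if $N_i$ is in the list of $L_j$. In that case $L_i$ is
an {\em ancestor} of $L_j$, and $L_j$ is a {\em descendant} of $L_i$.
}
\end{definition}

The results below cover every such sequence, whether or not a depth-first
search would reach it. All non-variable symbols in a derivation come from $P$
and $G_0$, so there are finitely many of them.

\section{Characterizing an Infinite Derivation}

We first make the notion of growth precise.

\begin{definition}\label{ev}
{\em
A {\em growth step} on an atom or term replaces one occurrence of a term $T$
by a term $f(\ldots,T,\ldots)$ that has $T$ as an argument. We write $A\emb B$
if zero or more growth steps lead from $A$ to $B$. An atom $A'$ is an
{\em expanded variant} of $A$, written $A'\EV A$, if $A\emb B$ for some
variant $B$ of $A'$.
}
\end{definition}

For instance, four steps give
\[ p([a,b])\emb p([X_1,f(a,b),f(b,f(a,b)),X_2]), \]
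a pair that appears in \cite[Example 4.4]{SYY00}. Definition 3.1 of
\cite{SYY00} can also be read more narrowly, with one new layer per position
or with growth at disjoint positions only. Our relation is the transitive
closure of each of these readings. So the counterexample below applies to all
of them, while our positive results use iterated growth. Example \ref{triple}
shows that the narrower readings would not suffice.

A growth step deletes nothing and increases the size. Hence expanded variants
of equal size are variants. For terms $S$ and $T$, the definition also gives
two rules at once.
\begin{itemize}
\item[(G1)] If $S\emb T[k]$ for some $k$, then $S\emb T$.
\item[(G2)] If $S$ and $T$ have the same root symbol and $S[k]\emb T[k]$ for
all $k$, then $S\emb T$.
\end{itemize}

\begin{theorem}\label{false}
Consider the program and top goal
\begin{align*}
P_1:&\quad p([e(X,Y)|W])\leftarrow p([e(X,Z),e(Z,Y)|W]).\\
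G_0:&\quad \leftarrow p([e(X,X)]).
\end{align*}
Their generalized SLDNF-tree is a single infinite derivation, in which no
selected subgoal is an expanded variant of an earlier one. Hence Theorem 3.4
of {\em\cite{SYY00}} is false.
\end{theorem}

\noindent{\bf Proof.}
By induction on $n\geq 1$, the subgoal $L_{n-1}$ is a variant of
\[ A_n=p([e(X_1,X_2),\ldots,e(X_{n-1},X_n),e(X_n,X_1)]). \]
For an atom $A$, let $\Gamma(A)$ be the directed graph on its variables that
has an arc $X\to Y$ whenever $A$ has a subterm $e(S,T)$ with $X$ in $S$ and
$Y$ in $T$. A growth step either leaves such a subterm intact or acts within
$S$ or $T$, so it preserves every arc. A renaming gives an isomorphic graph.
Thus $A_n\EV A_m$ would make $\Gamma(A_m)$ isomorphic to a subgraph of
$\Gamma(A_n)$. But $\Gamma(A_n)$ is a directed cycle of length $n$, which
contains no cycle of length $m<n$. \qed

The error in \cite{SYY00} can be seen in the proof of its Lemma 3.3. List
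elements are matched there up to renaming one at a time, whereas the
conclusion needs one renaming for the whole list.

In the counterexample $r(A_n)=n$. This suggests the following repair.

\begin{definition}\label{wv}
{\em
Let $A^\circ$ be the atom $A$ with every variable replaced by one new constant
$c_0$. An atom $A'$ is a {\em weak expanded variant} of $A$, written
$A'\WV A$, if either
\begin{enumerate}
\item[(a)] $A'\EV A$, or
\item[(b)] $r(A)<r(A')$ and $A^\circ\emb (A')^\circ$.
\end{enumerate}
}
\end{definition}

Our main result is the statement of \cite{SYY00} with $\WV$ in place of $\EV$.

\begin{theorem}\label{main}
A generalized SLDNF-derivation $D$ is infinite if and only if it has an
infinite sequence of nodes $N_{g_1},N_{g_2},\ldots$, with $g_1<g_2<\cdots$,
that meets the following conditions.
\begin{enumerate}
\item $L_{g_j}\anc L_{g_{j+1}}$ and $L_{g_{j+1}}\WV L_{g_j}$ for all $j$.
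\item The sequence $|L_{g_1}|,|L_{g_2}|,\ldots$ is constant or strictly
increasing.
\item The set of clauses applied between $N_{g_j}$ and $N_{g_{j+1}}$ does not
depend on $j$.
\end{enumerate}
\end{theorem}

Two lemmas prepare the proof. The second is due to Higman \cite{Higman52}, and
we prove it by the method of Nash-Williams \cite{NW63}.

\begin{lemma}\label{chain}
If $D$ is infinite, there is an infinite set $I$ of indices such that the
$L_i$ with $i\in I$ are atoms and $L_i\anc L_j$ for all $i<j$ in $I$.
\end{lemma}

\noindent{\bf Proof.}
Call a node {\em positive} if it selects an atom. Steps of the second and
third kinds lower the number of negative literals in the goal, so infinitely
many nodes are positive. The atom selected at a positive node $N\neq N_0$
comes from a body literal of the clause applied at an earlier positive node,
which we call the {\em parent} of $N$. Each of these body literals accounts
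for at most one positive node of $D$, so a parent has finitely many children.
By K\"onig's lemma the resulting tree has an infinite branch. Since ancestor
lists are inherited, its indices form the required set. \qed

\begin{lemma}\label{pair}
Every infinite sequence $T_1,T_2,\ldots$ of ground terms, or of ground atoms,
over finitely many symbols has indices $i<j$ with $T_i\emb T_j$.
\end{lemma}

\noindent{\bf Proof.}
Call an infinite sequence of ground terms over these symbols {\em bad} if it
has no such indices, and suppose that one exists. Choose $T_1,T_2,\ldots$ in
turn, taking $T_n$ of least size such that $T_1,\ldots,T_n$ begins a bad
sequence. The sequence so obtained is bad.

Infinitely many $T_i$ have the same root symbol. By (G2), each pair $i<j$ of
their indices can be colored with an argument position $k$ for which
$T_i[k]\emb T_j[k]$ fails. Ramsey's theorem gives $i_1<i_2<\cdots$ whose pairs
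all have one color $k$. Consider
\[ T_1,\ldots,T_{i_1-1},\ T_{i_1}[k],\ T_{i_2}[k],\ \ldots \]
Neither the initial part nor the remainder contains a related pair. Nor does a
related pair join the two, for $T_h\emb T_{i_l}[k]$ with $h<i_1$ would give
$T_h\emb T_{i_l}$ by (G1). So this sequence is bad, which contradicts the
choice of $T_{i_1}$.

For atoms, treat the predicate symbols as additional function symbols. An atom
has a predicate symbol only at its root, and growth deletes nothing. So steps
that lead from one atom to another act within the arguments and add no
predicate symbol. \qed

\noindent{\bf Proof of Theorem \ref{main}.}
$(\Longleftarrow)$ $D$ has infinitely many nodes.

$(\Longrightarrow)$ Take $I$ from Lemma \ref{chain}. Color each pair $i<j$ in
$I$ with the following data:
\begin{itemize}
\item the set of clauses of $P$ applied between $N_i$ and $N_j$;
\item the signs ($-$, $0$ or $+$) of $|L_j|-|L_i|$ and of $r(L_j)-r(L_i)$;
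\item whether or not $L_j\WV L_i$.
\end{itemize}
There are finitely many colors, so all pairs from some infinite
$H=\{g_1<g_2<\cdots\}\subseteq I$ have the same color. This gives condition 3.
Natural numbers cannot decrease forever, so neither sign is negative, which
gives condition 2. For condition 1 it now suffices to find {\em one} pair
$i<j$ in $H$ with $L_j\WV L_i$.

Let $k=r(L_{g_1})$ and take further new constants $c_1,\ldots,c_k$. For
$i\in H$, form a ground atom $L_i^*$ from $L_i$ by replacing its first $k$
repeated variables, in order of first occurrence, by $c_1,\ldots,c_k$, and all
its other variables by $c_0$. By Lemma \ref{pair} there are $i<j$ in $H$ and
growth steps leading from $L_i^*$ to $L_j^*$.

If $r(L_i)<r(L_j)$, replace $c_1,\ldots,c_k$ by $c_0$ throughout these steps.
This gives $L_i^\circ\emb L_j^\circ$, so case (b) of Definition \ref{wv}
holds.

Otherwise $r$ has the constant value $k$ on $H$, so $c_0$ stands only for
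variables that occur once. Each of $L_i$ and $L_j$ is then recovered from its
starred form, up to renaming, by writing distinct variables $Y_1,\ldots,Y_k$
for $c_1,\ldots,c_k$ and a fresh variable for each occurrence of $c_0$. Make
these replacements in $L_i^*$ and in the material added by each step. The
steps now lead from a variant of $L_i$ to a variant of $L_j$. Hence
$L_j\EV L_i$, and case (a) holds. \qed

The original conclusion follows whenever the number of repeated variables
stays bounded.

\begin{corollary}\label{bounded}
Let $D$ be an infinite generalized SLDNF-derivation such that $r$ is bounded
on its selected atoms. Then the three conditions of Theorem \ref{main} can be
met with the relation $\EV$ of Definition \ref{ev} in place of $\WV$.
\end{corollary}

\noindent{\bf Proof.}
In the proof above, $r$ is constant or strictly increasing on $H$. Being
bounded, it is constant, so case (b) never occurs. \qed

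This covers all derivations whose selected atoms are ground or have no
repeated variable, however large these atoms become. If the selected atoms
have bounded size, then both $r$ and the size are constant on $H$, so the
chain consists of variants. This recovers Theorem 3.1 of \cite{SYY00}.

We close the section with two examples. The first shows why growth must be
iterated, and the second why Lemma \ref{pair} cannot be avoided.

\begin{example}\label{triple}
{\em
The following program and top goal have a single infinite derivation, and no
selected atom in it has a repeated variable.
\begin{align*}
P_2:&\quad p(X)\leftarrow t(X,Y),p(Y).\\
&\quad t(a,a).\\
&\quad t(f(X),f(f(f(Y))))\leftarrow t(X,Y).\\
&\quad t(g(X),g(Y))\leftarrow t(X,Y).\\
G_0:&\quad \leftarrow p(f(g(f(a)))).
\end{align*}
Each $t$-subgoal has finitely many descendants. So an infinite ancestor chain
consists of atoms $p(f^n(g(f^n(a))))$, with $n$ a power of $3$. To reach a
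later such atom, at least $2n$ symbols must be inserted above $g$ and at least
$2n$ below it. Growth at disjoint positions cannot do this, since no two
positions are disjoint. For $n\geq 3$, one new layer at each of the $2n+2$
positions is also too little. Thus Corollary \ref{bounded} fails under both
narrower readings of growth.
}
\end{example}

\begin{example}\label{universal}
{\em
Given finitely many function symbols and constants, let $P_3$ consist of
$p(X)\leftarrow t(Y),p(Y)$ and, for each symbol $f$ of arity $n\geq 0$, the
clause
\[ t(f(X_1,\ldots,X_n))\leftarrow t(X_1),\ldots,t(X_n). \]
The subgoal $t(Y)$ can return any ground term. So for any sequence of ground
terms $T_1,T_2,\ldots$ there is a derivation from $\leftarrow p(T_1)$, in the
sense of Definition \ref{der}, whose subgoals with infinitely many descendants
are exactly $p(T_1),p(T_2),\ldots$. Theorem \ref{main} then yields $i<j$ with
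$T_i\emb T_j$. Any proof of that theorem therefore also proves
Lemma \ref{pair}.
}
\end{example}

\section{Testing Termination}

Following \cite{SYY00}, we call $P$ {\em terminating} for a finite set $S_Q$
of non-floundering atomic queries if each query has a finite generalized
SLDNF-tree. Algorithm 4.1 of \cite{SYY00} builds these trees until it meets a
sufficiently long chain of expanded variants. By Theorem \ref{false} it runs
forever on $P_1$, contrary to Theorem 4.3 of that paper. Changing the relation
it tests removes the fault.

\begin{algorithm}\label{alg}
{\em
The test of \cite{SYY00} with weak expanded variants.
\begin{itemize}
\item Input: $P$, $S_Q$ and a depth bound $d>1$.
\item Output: {\em Yes} or a finite derivation.
\item Method: Build the generalized SLDNF-tree of each query depth-first.
After each new node, check whether the path to it contains nodes
$N_{g_1},\ldots,N_{g_{d+1}}$ that meet the three conditions of
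Theorem \ref{main}, restricted to these nodes. If so, return the path. If all
trees are completed, return {\em Yes}.
\end{itemize}
}
\end{algorithm}

\begin{theorem}
Algorithm \ref{alg} halts on every such input. If it returns Yes, then $P$ is
terminating for $S_Q$. If $P$ is not terminating for $S_Q$, it returns a
derivation.
\end{theorem}

\noindent{\bf Proof.}
For a given atom $A'$, the finitely many $B$ with $B\emb A'$ can be listed by
undoing growth steps, and $A'\EV A$ holds exactly when one of them is a
variant of $A$. So $\emb$, $\EV$ and $\WV$ are decidable, and each check takes
finite time. An endless run would therefore generate an infinite, finitely
branching tree, and hence every node of some infinite derivation. By
Theorem \ref{main} the check succeeds at one of those nodes, a contradiction.
The other two claims hold because {\em Yes} is returned only after all trees
have been completed. \qed

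Like the original test, the algorithm may also return a derivation for a
terminating program.

\section{Related Work}

\subsection{Work on Termination Analysis}

Generalized SLDNF-trees, the form of the three conditions, and the algorithm
are taken from \cite{SYY00}. The later paper \cite{SYYSY03} replaces expanded
variants by {\em loop goals}, on the grounds of clarity, cost and
transitivity. It gives no counterexample to the earlier theorem, and we know
of none in the literature. Loop goals are also the basis of the termination
prediction method of Shen, De Schreye and Voets \cite{SDV09}.

For a loop goal, the ancestor and the descendant must have the same predicate,
and the symbol string of the first must be a subsequence of that of the
second, with all variables identified. Both cases of Definition \ref{wv} give
$A^\circ\emb(A')^\circ$, and a growth step only inserts symbols into the
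string. Hence Theorem \ref{main} implies \cite[Theorem 3.5]{SYYSY03}.

The proof in \cite{SYYSY03} marks nodes to find an ancestor chain, fixes a
predicate symbol, quotes Higman's lemma for strings, and extracts an infinite
chain by a further argument on maximal subsequences. Here K\"onig's lemma
replaces the marking. One coloring extracts the chain and supplies conditions
2 and 3 with it. The combinatorial lemma is proved rather than quoted.

The idea of coloring the segments of an ancestor chain and applying Ramsey's
theorem appears in the work of Dershowitz, Lindenstrauss, Sagiv and Serebrenik
\cite[Lemma 3.1]{DLSS01}. Their Theorem 2.1 is Lemma \ref{chain} for positive
programs.

\subsection{Work on Loop Checking and Embeddings}

Expanded variants were introduced for loop checking in \cite{SYY01}. Since
$P_1$ is positive, a loop check that cuts only on finding an expanded variant,
in the sense of Definition \ref{ev} or a narrower one, is incomplete already
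for positive programs.

The relation $\emb$ is homeomorphic embedding, with variables treated as
constants. Lemma \ref{pair} is a case of Higman's theorem on abstract algebras
\cite{Higman52} and of Kruskal's tree theorem \cite{Kruskal60}. Comparing a
selected atom with its ancestors by embedding, with all variables identified,
is a standard way to stop unfolding in partial deduction; see Leuschel and
Bruynooghe \cite{LB02}. Leuschel \cite{Leuschel98} studied refinements that
retain more information about variables. Definition \ref{wv} is a refinement
in the same spirit, chosen so that an exact renaming is kept unless $r$
increases.

Theorem \ref{false} rests on the folklore fact that cycles form an infinite
antichain under the subgraph order.

\section{Conclusions}

The characterization of infinite derivations in \cite{SYY00} is false as
printed. With iterated growth it holds for derivations whose selected atoms
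have a bounded number of repeated variables. With weak expanded variants it
holds for all derivations, and the associated termination test then always
halts. The proof uses nothing about how a program builds its terms, only that
it has finitely many clauses and symbols.

Another possible repair is to keep a single substitution of variables for
variables on the larger atom, but to let it identify distinct variables.
Klazar \cite{Klazar97} proved a well-quasi-ordering theorem of this kind for
finite sets of strings. We have not determined whether that repair works for
atoms.

\begin{thebibliography}{99}

\bibitem{DLSS01} N. Dershowitz, N. Lindenstrauss, Y. Sagiv and A. Serebrenik,
A general framework for automatic termination analysis of logic programs,
{\em Applicable Algebra in Engineering, Communication and Computing} 12
(2001). arXiv:cs/0012008.

\bibitem{Higman52} G. Higman, Ordering by divisibility in abstract algebras,
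{\em Proc. London Math. Soc.} (3) 2 (1952), 326--336.

\bibitem{Klazar97} M. Klazar, On well quasiordering of finite languages,
{\em Discrete Mathematics} 163 (1997).

\bibitem{Konig27} D. K\"onig, \"Uber eine Schlussweise aus dem Endlichen ins
Unendliche, {\em Acta Sci. Math. (Szeged)} 3 (1927), 121--130.

\bibitem{Kruskal60} J. B. Kruskal, Well-quasi-ordering, the tree theorem, and
Vazsonyi's conjecture, {\em Trans. Amer. Math. Soc.} 95 (1960), 210--225.

\bibitem{Leuschel98} M. Leuschel, Improving homeomorphic embedding for online
termination, in {\em Proc. LOPSTR'98}, LNCS 1559, 199--218.

\bibitem{LB02} M. Leuschel and M. Bruynooghe, Logic program specialisation
through partial deduction: control issues, {\em Theory and Practice of Logic
Programming} 2 (2002). arXiv:cs/0202012.

\bibitem{Lloyd87} J. W. Lloyd, {\em Foundations of Logic Programming}, 2nd
ed., Springer, 1987.

\bibitem{NW63} C. St. J. A. Nash-Williams, On well-quasi-ordering finite
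trees, {\em Proc. Cambridge Philos. Soc.} 59 (1963), 833--835.

\bibitem{Ramsey30} F. P. Ramsey, On a problem of formal logic, {\em Proc.
London Math. Soc.} (2) 30 (1930), 264--286.

\bibitem{SDV09} Y.-D. Shen, D. De Schreye and D. Voets, Termination prediction
for general logic programs, {\em Theory and Practice of Logic Programming} 9
(2009). arXiv:0905.2004.

\bibitem{SYYSY03} Y.-D. Shen, J.-H. You, L.-Y. Yuan, S. S. P. Shen and
Q. Yang, A dynamic approach to characterizing termination of general logic
programs, {\em ACM Transactions on Computational Logic} 4 (2003).
arXiv:cs/0204031.

\bibitem{SYY00} Y.-D. Shen, L.-Y. Yuan and J.-H. You, Verifying termination of
general logic programs with concrete queries, arXiv:cs/0006031, 2000.

\bibitem{SYY01} Y.-D. Shen, L.-Y. Yuan and J.-H. You, Loop checks for logic
programs with functions, {\em Theoretical Computer Science} 266 (2001).

\end{thebibliography}

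\end{document}
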